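# Random planes suffice: a condition-free, near-optimal random walk for optimization under data poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many $k$-dimensional subproblems must be solved to minimize a $d$-dimensional loss. We give a random walk that sees only minimizers on random $k$-planes and reaches accuracy $\epsilon$ after
$$O\Big(\frac{d^2(d-k)}{k^2}\,\log\frac{ed}{k}\,\log\frac1\epsilon\Big)$$
subproblems, provided $\log\log(1/\epsilon)\le d-k$. The bound holds for all convex losses and for nonconvex losses with star-shaped sublevel sets. It involves no smoothness constant, condition number or gap assumption. It continues to hold when an adversary changes the loss at every step, keeping a common ball of solutions, and also replaces an $\Omega(k/(d\log(ed/k)))$ fraction of the answers by arbitrary points. For $k\le0.99d$ we prove that the bound is optimal in this setting up to the factor $\log(ed/k)$, already for noiseless least squares on fresh minibatches. The upper bound rests on a sharp geometric inequality: the minimizer on a random $k$-plane points toward the solution at least as well as a random direction does in $k-1$ fewer dimensions.

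## 1 Introduction

We study optimization with a black box that minimizes a loss on any $k$-dimensional plane. The paper *A new stochastic optimization technique for combating data poisoning attacks*, cited below as SOT, asks whether calls to such a box on random planes can solve the full problem. It seeks a rate that is logarithmic in the accuracy and free of Lipschitz constants, resistance to poisoned data, and an explanation of the role of $k$. Its rate is conditional on a *gap parameter* of the loss. Gupta et al. (2026), who study the same approach, leave open the problem of bounding this parameter from below.

**Difficulty of the problem.** The walk of SOT draws uniform planes through the current point and moves to the best minimizer. It has no uniform rate even on quadratics. Take $\ell(x)=\lambda\sum_{i<d}x_i^2+x_d^2$ and start at $e_d$. All iterates lie within $\lambda^{-1/2}$ of the last axis, so a plane at angle $\vartheta$ to this axis changes $x_d$ by at most $2\lambda^{-1/2}\cot\vartheta$. As $\lambda\to\infty$, the progress made in any fixed number of calls tends to zero in probability.

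The planes must therefore adapt to the loss. The usual way is to estimate derivatives from nearby values, which fails if the loss changes between calls.

**Our approach.** We maintain an ellipsoid and draw each plane uniformly in its metric. We stretch the ellipsoid slightly toward the answer, shift its center in the same direction, and shrink it uniformly. Only the direction of the answer is used. See Algorithm 1.

**Significance of our approach.** We obtain all three goals of SOT for a class that contains every convex loss, and the dependence on $k$ is nearly tight. For $k\le d/2$ the number of calls is $d^3k^{-2}\log(1/\epsilon)$, up to the factor $\log(ed/k)$. Thus the value of a subproblem grows quadratically with its dimension. At $k=d/2$, the walk needs $O(d\log(1/\epsilon))$ calls and tolerates a constant fraction of arbitrary answers. The best earlier bound that we know for this case is quadratic in $d$, even for one fixed, unpoisoned convex loss.

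**Organization of this paper.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the walk and its convergence theorem, and Section 5 the inequality behind it. Section 6 treats poisoning and the lower bound. Section 7 concludes. The main proofs are in the appendix.

## 2 Related Work

**Comparison to existing stochastic techniques.** Exact minimization on random lines and planes appears in random pursuit (Stich et al., 2013) and in sketch-and-project methods (Gower & Richtárik, 2015). Their rates depend on conditioning. Variable metric random pursuit (Stich et al., 2016) learns a Hessian from function values, and its analysis needs quadratic bounds on the loss. Cartis et al. (2023) treat general nonconvex losses, with bounds that are exponential in general.

Our rank-one stretch resembles those of CMA-ES (Hansen & Ostermeier, 2001) and the rescaled perceptron (Dunagan & Vempala, 2008). The volume argument comes from the ellipsoid method (Yudin & Nemirovski, 1976). Related nonconvex classes are studied, with other oracles, by Lee & Valiant (2016) and Hinder et al. (2020).

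**Oracle complexity.** A fixed convex loss can be minimized with $\tilde O(d^2)$ exact evaluations (Protasov, 1996; Lee et al., 2018). This is nearly optimal (Kerger, 2026; Zhang et al., 2026). The minimum values on a family of parallel $k$-planes form a convex function of $d-k$ variables, so these methods solve our problem with $\tilde O((d-k)^2)$ calls. Up to logarithms, our bound is smaller once $k\gg\sqrt d$. For smaller $k$ these methods are faster on a fixed loss. Our lower bound shows that no method keeps that advantage when each call uses a new minibatch.

The lower bound borrows two ideas from Rajaraman & Han (2026), who study bandit convex optimization. They hide the solution near the graph of an unknown linear map, and they track the posterior Fisher information of that map. We add the analysis of plane minimizers and a matrix Hardy inequality, which together give the dependence on $k$.

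**Data poisoning in Machine Learning.** Robust estimation methods (Charikar et al., 2017; Prasad et al., 2020) handle arbitrary contamination under moment assumptions on the clean data. Clean-label attacks, where the poison is consistent with the true model, are studied by Blum et al. (2021). We make no distributional assumption. We allow consistent poison in every call and arbitrary poison in a fraction of the calls.

## 3 Preliminaries

**Notation.** Throughout, $2\le k<d$. The Grassmannian $G_{k,d}$ of $k$-dimensional subspaces of $\mathbb R^d$ carries its uniform measure. A $k$-plane is a translate of such a subspace. We write $B(x,R)$ for a closed Euclidean ball. Logarithms are natural and losses are continuous. Set
$$n=d-k+1,\qquad \kappa=\frac{k-1}{d},\qquad g=\frac1n-\frac1d=\frac\kappa n,\qquad \Lambda=\log\frac{200}{\kappa}.$$

**Measures on the sphere.** Let $\mathcal W_n$ be the law of one coordinate of a uniform unit vector in $\mathbb R^n$. A variable $W\sim\mathcal W_n$ is symmetric and satisfies the standard relations
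$$\mathbb EW^2=1/n,\qquad \Pr(|W|\ge t)\le 2e^{-nt^2/2}.\tag{1}$$

**Star-shaped losses.** We call $\ell$ *star-shaped about $z$ outside* a Borel set $K$ if
$$\ell(y+s(z-y))<\ell(y)\qquad\text{for all }y\notin K,\ 0<s\le1.\tag{2}$$
The set $K$ is the set of acceptable solutions. For example, if $\ell$ is convex and $Z$ is a ball, then (2) holds for every $z\in Z$ with $K=\{\ell\le\max_Z\ell\}$.

**Noise model.** The algorithm knows $x_0$, $R$ and $\epsilon$. An unknown ball $Z\subset B(x_0,R)$ of radius $\epsilon$ is fixed in advance. Call $t$ proceeds as follows.

1. Knowing the whole past, the adversary chooses a loss $\ell_t$ and a set $K_t$ such that $\ell_t$ is star-shaped about every point of $Z$ outside $K_t$.
2. The algorithm names a $k$-plane, using fresh randomness.
3. The adversary sees the plane. It either returns a minimizer $y_t$ of $\ell_t$ on the plane, breaking ties as it likes, or *corrupts* the call and returns any point.

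The algorithm is not told which calls are corrupted. It *succeeds* if some uncorrupted answer satisfies $y_t\in K_t$. The black box of SOT is the case of one fixed loss and no corrupted calls.

## 4 Our Results

### 4.1 Random Walk

The walk has one free parameter $M\ge n$, which controls both the failure probability and the tolerated bursts of corruption. Put
$$\beta=\frac{\kappa n}{1000\Lambda M},\qquad h=\sqrt{\frac{2\Lambda}n},\qquad \omega=\beta\Big(\frac1d+\frac g2\Big)=\beta\Big(\frac1n-\frac g2\Big),\qquad \sigma=\frac{\beta g}{100}.$$

---

**Algorithm 1** Random Walk with a Learned Metric

---

**Require:** $x_0\in\mathbb R^d$, $R>0$, $2\le k<d$, $M\ge n$, $N\ge1$

Set $x\leftarrow x_0$ and $A\leftarrow 2R\,I$. For $t=1,\dots,N$:

1. Draw $\xi$ uniformly from $B(0,1)$ and set $x\leftarrow x+\sigma A\xi$.
2. Draw $\eta$ uniformly from $G_{k,d}$. Let $y_t$ be the answer on the plane $x+A\eta$.
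3. Let $u$ be the unit vector along $A^{-1}(y_t-x)$, or any unit vector if $y_t=x$.
4. Set $x\leftarrow x+\frac{\beta h}{1-\beta}Au$.
5. Set $A\leftarrow(1+\omega)^{-1/2}A\,(I-\beta uu^T)^{-1/2}$.

**return** $y_1,\dots,y_N$

---

Step 1 ensures that the center is almost surely not a minimizer on its own plane, unless it is already acceptable. An iteration costs one call and $O(d^2k)$ arithmetic operations.

### 4.2 Convergence Analysis

**Theorem 1** *Let $\rho=\kappa/(100\Lambda)$. Suppose that for every $j$, any $j$ consecutive calls include at most $M+\rho j$ corrupted ones. Then Algorithm 1 with*
$$N=\Big\lceil \frac{5000\,\Lambda M}{\kappa^2}\log\frac{4R}{\epsilon}\Big\rceil$$
*succeeds with probability at least $1-2Ne^{-M}$.*

The proof is in Appendix A.3. We note three features of the theorem.

1. For failure probability $\gamma$ it suffices to take $M=O(d-k+\log(1/\gamma)+\log\log(4R/\epsilon))$. Constant $\gamma$ gives the bound in the abstract.
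2. The loss enters only through $\log(R/\epsilon)$. No derivative needs to exist.
3. The walk never uses a loss value. One trusted evaluation per answer is needed only to select the best point from the final list.

## 5 Main theoretical technique

We now state the inequality that replaces the gap assumption. It is proved in Appendix A.1.

**Lemma 2** *Let $\ell$ be star-shaped about $z\ne0$ outside $K$, and let $\eta$ be uniform in $G_{k,d}$. One can couple $\eta$ with a variable $W\sim\mathcal W_{d-k+1}$ so that, almost surely, every minimizer $y\notin K\cup\{0\}$ of $\ell$ on $\eta$ satisfies*
$$\frac{\langle y,z\rangle}{\|y\|\,\|z\|}\ge W.$$

**Contextualizing Lemma 2.** For a direction chosen without looking at the loss, this cosine has law $\mathcal W_d$ and second moment $1/d$. The comparison variable $W$ has second moment $1/d+g$. The lemma does not say that the minimizer is positively correlated with $z$. It says that the cosine dominates a symmetric variable whose variance is larger than that of a blind guess.

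**Generality of Lemma 2.** The lemma needs neither convexity nor uniqueness of the minimizer. It is nevertheless sharp among convex quadratics. Take $z=e_k+\lambda e_d$ and
$$\ell(x)=\sum_{i<k}x_i^2+(x_k-1)^2+\mu\|x-z\|^2 .$$
As $\mu\to0$, the minimizer tends to the point with $x_k=1$ on a uniformly random line in $\{x_1=\dots=x_{k-1}=0\}$. If we then let $\lambda\to\infty$, the cosine converges in law to $\mathcal W_{d-k+1}$.

### 5.1 Using Lemma 2 to prove Theorem 1

Fix $z\in Z$. After Step 1 write $\zeta=A^{-1}(z-x)$, and let $s=\langle\zeta,u\rangle$. Steps 4 and 5 change $\|\zeta\|^2$ to
$$(1+\omega)\Big[\|\zeta\|^2-\beta(s^2+2hs)+\frac{\beta^2h^2}{1-\beta}\Big].\tag{3}$$
The stretch contributes $s^2$. The shift contributes $2hs$, which makes the gain increasing for $s\ge-h$, so that Lemma 2 can be applied.

**Discussion on the gap.** The stretch multiplies the volume of the ellipsoid by about $1+\beta/2$. Undoing this by a uniform contraction multiplies $\|\zeta\|^2$ by about $1+\beta/d$. By Lemma 2, the stretch and shift together multiply $\|\zeta\|^2$ by at most about $1-\beta/n$ on average. The difference $\beta g$ lets us reduce the volume while keeping $z$ inside. Thus $g$ plays the role of the gap parameter, and it depends only on $d$ and $k$.

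## 6 Robustness

### 6.1 Consistent poison in every call

Suppose the adversary adds examples on which the clean optimum has zero loss. Such examples can still move the minimizer on each plane a long way.

**Corollary 3** *Let $\ell$ be convex with a minimizer $x^*\in B(x_0,R)$. Let $\ell_t=\ell+\Delta_t$, where the $\Delta_t\ge0$ are adaptively chosen convex functions with $\Delta_t(x^*)=0$. Suppose $\ell_t-\ell(x^*)\le V$ on $B(x_0,R)$, and let $0<\epsilon_0<1$. Run Algorithm 1 as in Theorem 1 with $\epsilon=\epsilon_0R$. With probability at least $1-2Ne^{-M}$,*
$$\min_{t\le N}\ell(y_t)-\ell(x^*)\le\epsilon_0V .$$

**Proof.** Take $Z=(1-\epsilon_0)x^*+\epsilon_0B(x_0,R)$ and $K_t=\{\ell_t\le\ell(x^*)+\epsilon_0V\}$. Convexity gives $Z\subset K_t$ and (2). Apply Theorem 1 and use $\ell\le\ell_t$. ∎

The amount and weight of the poison therefore affect the number of calls only through a logarithm. The case $\Delta_t=0$ covers every convex loss.

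Theorem 1 also applies to smooth quasar-convex losses. Suppose $\ell$ has a minimizer $x^*$ and an $L$-Lipschitz gradient, and that $\langle\nabla\ell(y),y-x^*\rangle\ge\mu(\ell(y)-\ell(x^*))$ for some $\mu>0$. Take $K=\{\ell\le\ell(x^*)+\alpha\}$ and $Z=B(x^*,\mu\sqrt{\alpha/(2L)})$. Since $\|\nabla\ell\|^2\le2L(\ell-\ell(x^*))$, we get $\langle\nabla\ell(y),y-z\rangle>0$ for $y\notin K$ and $z\in Z$. This implies (2). The dependence on $L$, $\mu$ and $\alpha$ is logarithmic.

### 6.2 Arbitrary poison on a small set of planes

SOT proposes that poison affecting only a small set of planes should be harmless. For Algorithm 1 this can be quantified. Suppose each call is corrupted with conditional probability at most $\rho/2$, and let $I_t$ indicate a corruption. Then $\exp\sum(I_t-\rho)$, started at any time, is a supermartingale. By the maximal inequality, the budget of Theorem 1 is exceeded with probability at most $Ne^{-M}$. The proof of the theorem bounds the probability of failing within the budget, so the walk succeeds with probability at least $1-3Ne^{-M}$.

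### 6.3 The optimal dependence on $k$

No other choice of planes does substantially better. The next result allows arbitrary adaptive planes, reveals the minimum values, and uses no corruptions.

**Theorem 4** *There are absolute constants $c,C>0$ with the following property. Let $2\le k\le d-8$ and $0<\epsilon\le d^{-C}$. Consider any randomized algorithm that makes*
$$N\le c\,\frac{(d-k)^3}{k^2}\log\frac1\epsilon$$
*calls and receives the minimizer and the minimum value in each. There are $H\succ0$ and $z\in B(0,9)$ such that, for the losses*
$$\ell_t(x)=\sum_{i=1}^{k+1}\langle a_{t,i},x-z\rangle^2,\qquad a_{t,i}\ \text{i.i.d. }\mathcal N(0,H),$$
*with probability at least $0.7$ every answer satisfies $\ell_t(y_t)>\max_{B(z,\epsilon)}\ell_t$.*

The proof is in Appendix A.5. These instances belong to our noise model, with $x_0=0$, $R=10$ and $Z=B(z,\epsilon)$. Hence Theorems 1 and 4 match up to $O(\log(ed/k))$ when $k\le\min(0.99d,d-8)$, $\epsilon\le d^{-C}$ and $\log\log(1/\epsilon)\le d-k$. If $k$ is also proportional to $d$, they match up to a constant.

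## 7 Discussion

We have shown that minimizers on random planes suffice for linear convergence at a rate depending only on $d$ and $k$. The rate survives adversarial changes of the loss, and in that setting it is nearly optimal.

The guarantee assumes exact minimization on uncorrupted calls. It concerns the loss of the solution and makes no claim about backdoors in neural networks. The optimal number of calls for a single fixed loss remains open, as do the factor $\log(ed/k)$, the range $d-k=o(d)$, and the largest tolerable fraction of corrupted calls.

# A Appendix

## A.1 Proof of Lemma 2

**Proof.** Take $e=z/\|z\|$ as the first basis vector. Realize $\eta$ as the kernel of a standard Gaussian $(d-k)\times d$ matrix. Multiply on the left by an orthogonal matrix, depending only on the first column, that turns this column into $(\chi,0,\dots,0)^T$. Then $\chi^2$ is chi-square with $d-k$ degrees of freedom. The other columns remain standard Gaussian and are independent of $\chi$.

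The rows after the first cut out a $k$-dimensional subspace $\eta'\subset e^\perp$. Writing the first row as $(\chi,-b)$, we have
$$\eta=\Big\{v+\frac{\langle b,v\rangle}{\chi}\,e:\ v\in\eta'\Big\}.$$
Let $\tilde\eta$ be given by the same formula, with the same $\eta'$ and an independent copy $(\tilde b,\tilde\chi)$. Put $L(\eta)=\inf_\eta\ell$. This function is upper semicontinuous, hence measurable. With $U_0$ independent and uniform on $[0,1]$, define
$$U=\Pr\big(L(\tilde\eta)>L(\eta)\mid\eta\big)+U_0\Pr\big(L(\tilde\eta)=L(\eta)\mid\eta\big).$$
Given $\eta'$, the variables $L(\eta)$ and $L(\tilde\eta)$ are i.i.d. So $U$ is uniform on $[0,1]$, by the randomized probability integral transform. Let $F$ be the distribution function of $\mathcal W_n$ and set $W=F^{-1}(U)$.

Now fix $\eta$ and a minimizer $y\notin K\cup\{0\}$. Write $y=r(v+\tau e)$, with $r>0$ and $v\in\eta'$ a unit vector. The cosine in the lemma is $w=\tau/\sqrt{1+\tau^2}$. For $0<s<1$,
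$$y+s(z-y)=(1-s)r\Big(v+\Big(\tau+\frac{s\|z\|}{(1-s)r}\Big)e\Big).$$
As $s$ varies, the inner coefficient of $e$ takes every value greater than $\tau$. Hence if $\tilde\tau=\langle\tilde b,v\rangle/\tilde\chi$ exceeds $\tau$, then $\tilde\eta$ meets the open segment from $y$ to $z$. By (2), this gives $L(\tilde\eta)<\ell(y)=L(\eta)$.

Finally,
$$\frac{\tilde\tau}{\sqrt{1+\tilde\tau^2}}=\frac{\langle\tilde b,v\rangle}{\sqrt{\langle\tilde b,v\rangle^2+\tilde\chi^2}}$$
has law $\mathcal W_n$. Therefore
$$U\le\Pr(L(\tilde\eta)\ge L(\eta)\mid\eta)\le\Pr(\tilde\tau\le\tau\mid\eta)=F(w),$$
and $W\le w$. ∎

## A.2 The center is not a minimizer

**Lemma 5** *Let $\ell$ be star-shaped about some $z$ outside $K$, and let $A$ be invertible. Let $x$ have a density, and let $\eta$ be uniform and independent of $x$. With probability one, either $x\in K$ or $x$ does not minimize $\ell$ on $x+A\eta$.*

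**Proof.** Let $S_\eta$ be the set of points $x\notin K$ that minimize $\ell$ on $x+A\eta$. If the lemma fails, $S_\eta$ has positive volume with positive probability. For each such $\eta$, Fubini's theorem gives a set of pairs $(x,v)\in\mathbb R^d\times\eta$ of positive measure with $x,x+Av\in S_\eta$. These pairs satisfy $\ell(x)=\ell(x+Av)$.

A standard Gaussian vector in a uniform subspace has a density on $\mathbb R^d$. Averaging over $\eta$ therefore gives a set of pairs $(x,x')\in K^c\times K^c$ of positive Lebesgue measure with $\ell(x)=\ell(x')$. But by (2), each set $\{x'\notin K:\ell(x')=\alpha\}$ meets every ray from $z$ at most once, so it has measure zero. This is a contradiction. ∎

## A.3 Proof of Theorem 1

**Proof.** We use the following consequences of the definitions:
$$\beta\le\frac\kappa{1000},\qquad\omega\le\frac\beta n,\qquad 5\beta h^2\le\frac1{100M},\qquad 2\beta^2h^2\le\frac{\beta g}{250},\qquad 5\beta h^2\rho=\frac{\beta g}{10}.\tag{4}$$

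*The volume decreases.* Every iteration changes $\log|\det A|$ by
$$-\frac d2\log(1+\omega)-\frac12\log(1-\beta)\le-\frac{d\omega}2+\frac{d\omega^2}4+\frac{\beta+\beta^2}2\le-\frac{\beta gd}4+\frac{\beta^2d}n\le-\frac{\beta gd}5 .$$
Since $N\ge\frac5{\beta g}\log\frac{4R}\epsilon$, the final matrix satisfies $|\det A|\le(\epsilon/2)^d$. The final ellipsoid $x+A\,B(0,1)$ therefore misses more than half of the volume of $Z$.

*One step.* Fix $z\in Z$, and let $X_t=\|A^{-1}(z-x)\|^2$ after iteration $t$. Then $X_0\le1/4$. Suppose $X_{t-1}\le0.9$. Let $\zeta=A^{-1}(z-x)$ after Step 1, and put $r=\|\zeta\|$. Almost surely $0<r\le1$ and $r^2\le X_{t-1}+2\sigma$. With $a=\beta h/(1-\beta)$ and $s=\langle\zeta,u\rangle$,
$$X_t=(1+\omega)\big(\|\zeta-au\|^2-\beta(s-a)^2\big),$$
which expands to (3).

Let $\bar s$ be $s$ clipped to $[-h,h]$, and let $\phi(s)=\bar s^2+2h\bar s$. The function $\phi$ is nondecreasing and satisfies
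$$\phi(s)\le s^2+2hs,\qquad -h^2\le\phi(s)\le3h^2,\qquad|\phi(s)|\le3h|s|.$$
For $W\sim\mathcal W_n$, symmetry and (1) give
$$\mathbb E\phi(rW)=\mathbb E\min(r^2W^2,h^2)\ge\frac{r^2}n-\int_{h^2}^\infty2e^{-nv/2}\,dv=\frac{r^2}n-\frac g{50}.\tag{5}$$

Condition on the past, on $\ell_t$ and $K_t$, and on Step 1. Apply Lemma 2 to the loss $v\mapsto\ell_t(x+Av)$ and the point $\zeta$. This gives a variable $W_t$ with conditional law $\mathcal W_n$.

If call $t$ is uncorrupted and unsuccessful, then $y_t\ne x$ almost surely by Lemma 5. So $s\ge rW_t$, and $s^2+2hs\ge\phi(rW_t)$. If the call is corrupted, we still have $s^2+2hs\ge-h^2\ge\phi(rW_t)-4h^2$.

Define
$$D_t=(1+\omega)\beta\big(\mathbb E_W\phi(rW)-\phi(rW_t)\big),$$
and put $D_t=0$ when $X_{t-1}>0.9$. Let $I_t$ indicate a corruption. We combine (3), (4) and (5) with $(1+\omega)(1-\beta/n)\le1-\beta g/2$. On every unsuccessful call with $X_{t-1}\le0.9$, this gives
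$$X_t\le\Big(1-\frac{\beta g}2\Big)X_{t-1}+\frac{\beta g}{20}+5\beta h^2I_t+D_t.\tag{6}$$

*The point $z$ rarely leaves the ellipsoid.* The $D_t$ are martingale differences. They satisfy $|D_t|\le5\beta h^2\le1/(100M)$, and their conditional variances are at most $10\beta^2h^2/n=\beta g/(50M)$. We have $e^v\le1+v+v^2$ for $|v|\le1$. It follows that, for each starting time $i$,
$$\exp\Big(4M\sum_{t=i}^j\Big(D_t-\frac{\beta g}{10}\Big)\Big)$$
is a supermartingale in $j$. By the maximal inequality and a union bound over $i$, with probability at least $1-Ne^{-M}$,
$$\sum_{t=i}^j\Big(D_t-\frac{\beta g}{10}\Big)<\frac14\qquad\text{for all }1\le i\le j\le N.\tag{7}$$

Let $\mathcal F$ be the event that the corruption budget is respected and no call succeeds. Suppose that $\mathcal F$ and (7) hold, and that $X_j>0.9$ for a first time $j$. Let $i<j$ be the last time with $X_i\le1/2$. By (6), $X_{i+1}\le0.53$. For $i+2\le t\le j$ we have $1/2<X_{t-1}\le0.9$, so (6) gives
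$$X_t-X_{t-1}\le-\frac{\beta g}5+5\beta h^2I_t+D_t.$$
Sum over these $t$, and use the budget together with (4) and (7). We get $X_j\le0.53+0.01+0.25<0.9$, a contradiction.

Thus, for each $z\in Z$, the probability that $\mathcal F$ holds and the final ellipsoid misses $z$ is at most $Ne^{-M}$. Average over $z\in Z$. The ellipsoid always misses more than half of $Z$, so $\Pr(\mathcal F)\le2Ne^{-M}$. ∎

## A.4 The information in one least-squares answer

From here on, symbols other than $d,k,N,\epsilon$ and those of Theorem 4 are local. Let $m=k+1$, and index the coordinates of $\mathbb R^m$ by $0,\dots,k$. For an $m\times m$ matrix $B\succ0$, define on $\mathbb R^m\times(0,\infty)$
$$f_B(\xi,s)=c_m\,|\xi_0|\,s^{-1/2}\det(B)^{1/2}\exp\Big(-\tfrac12\xi^TB\xi-\tfrac12s\,(B^{-1})_{00}\Big),$$
where $c_m$ makes $f_I$ a probability density.

**Lemma 6** *Let $\Xi$ be a standard Gaussian $m\times m$ matrix.*

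1. *The function $f_B$ is a probability density. The minimizer and minimum value of $\|\Xi B^{1/2}v\|^2$ subject to $v_0=1$ have the joint law of $(\xi/\xi_0,s)$ under $f_B$. In particular $s\,(B^{-1})_{00}\sim\chi_1^2$.*
2. *Let $\dot B$ be symmetric and $\Delta=B^{-1/2}\dot BB^{-1/2}$. The derivative of $\log f_B$ in direction $\dot B$ has mean zero and variance at most $2\|\Delta\|_F^2$.*
3. *If $B+\dot B\succeq0$, the laws of the answer for $B$ and $B+\dot B$ are within total variation distance $2\|\Delta\|_F$.*

**Proof.** First let $B=I$, and split $\Xi=(\Xi_0,\Xi')$ into its zeroth column and the rest. The minimum is the squared distance from $\Xi_0$ to the range of $\Xi'$. It has law $\chi_1^2$ and is independent of the minimizer.

Given $\Xi'$, the free coordinates of the minimizer are centered Gaussian with covariance $(\Xi'^T\Xi')^{-1}$. For a fixed unit vector $w$, the variable $1/(w^T(\Xi'^T\Xi')^{-1}w)$ is distributed as the squared distance from one column of $\Xi'$ to the span of the others. This law is $\chi_2^2$. By rotation invariance, the free coordinates are therefore a standard Gaussian vector divided by an independent $\chi_2$. Under $f_I$ all coordinates are independent, $|\xi_0|\sim\chi_2$, and the other $\xi_i$ are standard Gaussian. This proves part 1 for $B=I$.

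In general, write $B=\lambda^2T^TT$ with $(Tv)_0=v_0$ and $\lambda^{-2}=(B^{-1})_{00}$. The substitution $(\xi,s)\mapsto(\lambda T\xi,s/\lambda^2)$ carries $f_B$ to $f_I$. This proves part 1.

After the same substitution, and an orthogonal conjugation of $\Delta$, the derivative in part 2 equals
$$\tfrac12\big(\operatorname{tr}\Delta-\xi^T\Delta\xi+s\Delta_{00}\big).$$
Its mean is zero because $\mathbb E\xi_0^2=2$. The $\xi_i$ are independent and symmetric, with $\operatorname{Var}\xi_i^2\le4$ and $\mathbb E\xi_i^2\xi_j^2\le2$ for $i\ne j$. So the variance is at most $\frac14(4\|\Delta\|_F^2+2\Delta_{00}^2)\le2\|\Delta\|_F^2$.

Part 3 is trivial if $\|\Delta\|_F>1/2$. Otherwise, at every point of the segment from $B$ to $B+\dot B$, the normalized perturbation has Frobenius norm at most $2\|\Delta\|_F$. Integrating part 2 along the segment bounds the distance by $\frac12\cdot\sqrt2\cdot2\|\Delta\|_F$. ∎

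## A.5 Proof of Theorem 4

**Proof.** Put
$$p=\lfloor(d-k)/2\rfloor\ge4,\qquad q=d-p,\qquad\nu=q-m-1\ge(d-k)/4,\qquad\delta=\sqrt\epsilon .$$
Write $x=(x',x'')\in\mathbb R^p\times\mathbb R^q$. Let $\Phi$ be a $q\times p$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries, and let $z'$ be an independent uniform unit vector in $\mathbb R^p$. The instance is
$$z=(z',\Phi z'),\qquad x^THx=\|x''-\Phi x'\|^2+\delta^2\|x'\|^2 .$$
We bound the probability of success over this random instance, so we may fix the algorithm's random choices.

Write a queried plane as $\{(Xv,Yv):v\in\mathbb R^m,\ v_0=1\}$. On it the loss is distributed as $\|\Xi B^{1/2}v\|^2$, where
$$B=E^TE+\delta^2(X-z'e_0^T)^T(X-z'e_0^T),\qquad E=Y-\Phi X .$$

*An auxiliary experiment.* We run the algorithm against a modified black box. It maintains a subspace $S\subset\mathbb R^p$, initially zero, and a record. Let $\pi$ be the conditional density of $\Phi$ given the record, and define the $p\times p$ matrix
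$$J=\mathbb E_\pi\big[(\nabla\log\pi)^T\nabla\log\pi\big].$$
Each call is answered in three steps.

1. While some unit vector $w\perp S$ has $w^TJw>1/\delta$, store $b=Jw/\sqrt{w^TJw}$ and replace $S$ by $S+\mathbb Rb$. Note that $bb^T\preceq J$, and that $b$ is at distance more than $\delta^{-1/2}$ from the previous $S$.
2. If $S=\mathbb R^p$, abort. Otherwise record the orthogonal projection $\hat z$ of $z'$ onto $S$.
3. Draw $(\xi,s)$ from $f_{\hat B}$, record it, and answer with $(\xi/\xi_0,s)$. Here
$$\hat B=E^TE+\delta^2(X-\hat ze_0^T)^T(X-\hat ze_0^T)+\delta^2(1-\|\hat z\|^2)e_0e_0^T .$$

The matrix $\hat B$ depends on $z'$ only through the record. Hence, given the record, $\Phi$ and $z'$ are independent, and $r=z'-\hat z$ is uniform on a sphere in $S^\perp$. Recording $\hat z$ does not change $\pi$.

In the Gram–Schmidt basis of the stored vectors, the recorded coordinates of $z'$ are distributed as the first coordinates of a uniform unit vector. At most $p-1$ are recorded. A single coordinate has density at most $\sqrt p/2$. So $r\ne0$ almost surely, and with probability at least $19/20$,
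$$\|r\|\ge\frac1{20\sqrt d}\quad\text{in every answered call.}\tag{8}$$

Since $r\ne0$, the matrix $\hat B$ is positive definite for every $\Phi$, and $\|\hat B^{-1}\|$ grows at most quadratically in $\Phi$. The density $\pi$ is proportional to the Gaussian prior times the factors $f_{\hat B}$. It is therefore smooth with Gaussian decay, and $\nabla\log\pi$ has polynomial growth. This justifies the integration by parts below.

*A matrix Hardy inequality.* Consider one call, and let $Q=\mathbb E_\pi[X\hat B^{-1}X^T]$. This matrix has rank at most $m$. We claim that
$$Q\preceq J/\nu^2.\tag{9}$$
Fix $w\in\mathbb R^p$. For $i\le q$, let $\partial_i$ denote differentiation with respect to $\Phi$ in direction $e_iw^T$. Set
$$\alpha_i=\hat B^{-1/2}E^Te_i,\qquad\psi=\hat B^{-1/2}X^Tw.$$
Then $\sum_i\alpha_i\alpha_i^T\preceq I_m$, and
$$\hat B^{-1/2}(\partial_i\hat B)\hat B^{-1/2}=-(\alpha_i\psi^T+\psi\alpha_i^T).\tag{10}$$
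The functions $F_i=\langle\alpha_i,\psi\rangle=e_i^TE\hat B^{-1}X^Tw$ satisfy $\sum_iF_i^2\le\|\psi\|^2$ and
$$\sum_i\partial_iF_i=\sum_i\big(-\|\psi\|^2+\langle\alpha_i,\psi\rangle^2+\|\alpha_i\|^2\|\psi\|^2\big)\le-\nu\|\psi\|^2 .$$
Integration by parts and the Cauchy–Schwarz inequality give
$$\nu\,\mathbb E_\pi\|\psi\|^2\le\mathbb E_\pi\sum_iF_i\,\partial_i\log\pi\le(\mathbb E_\pi\|\psi\|^2)^{1/2}(w^TJw)^{1/2}.$$
Since $\mathbb E_\pi\|\psi\|^2=w^TQw$, this proves (9).

*The experiment rarely aborts.* An answer adds $\nabla_\Phi\log f_{\hat B}$ to $\nabla\log\pi$, and this term has mean zero given $\Phi$. By Lemma 6 and (10), given $\Phi$,
$$\sum_i\mathbb E(\partial_i\log f_{\hat B})^2\le8\sum_i\|\alpha_i\|^2\|\psi\|^2\le8m\|\psi\|^2 .$$
So the conditional expectation of the next $J$ is at most $J+8mQ$.

Let $\Gamma=I+J+\sum bb^T$, where the sum is over the stored vectors. Use the concavity of $\log\det$, inequality (9) and $\operatorname{rank}Q\le m$. They show that an answer increases $\log\det\Gamma$ in conditional expectation by at most
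$$8m\operatorname{tr}(\Gamma^{-1}Q)\le8m^2/\nu^2.$$
Storing a vector increases it by at most $\log2$, because $bb^T\preceq\Gamma$. Initially $J=qd\,I$, and always $\log\det\Gamma\ge0$. At an abort, $\det\Gamma\ge\det\sum bb^T\ge\delta^{-p}$. Markov's inequality gives
$$\Pr(\text{abort})\le\frac{p\log(2+2d^2)+8Nm^2/\nu^2}{p\log(1/\delta)}\le\frac1{20},$$
provided $C$ is large enough and $c$ is small enough.

*Comparison with the true experiment.* We have
$$B-\hat B=-\delta^2(X^Tre_0^T+e_0r^TX),\qquad(\hat B^{-1})_{00}\le(\delta\|r\|)^{-2}.\tag{11}$$
The inequality follows from $\hat B\succeq\delta^2\|r\|^2e_0e_0^T$. With $w=r/\|r\|$, we obtain
$$\|\hat B^{-1/2}(B-\hat B)\hat B^{-1/2}\|_F\le2\delta\,\|\hat B^{-1/2}X^Tw\| .$$
Given the record and $z'$, the right side has expectation at most $2\delta\sqrt{w^TQw}\le2\sqrt\delta$. Here we used (9), $w\perp S$ and the stopping rule in step 1.

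By part 3 of Lemma 6, we can couple the two experiments call by call so that they disagree before an abort with probability at most $4N\sqrt\delta$. We have $N\le d^3\log(1/\epsilon)$ and $\epsilon\le d^{-C}$, so this probability is at most $1/20$ for large $C$.

*No call succeeds.* In the auxiliary experiment, each returned value is $\chi_1^2/(\hat B^{-1})_{00}$. With probability at least $19/20$, all of these $\chi_1^2$ variables exceed $(20N)^{-2}$. If (8) also holds, then by (11) every returned value is at least
$$\frac{\epsilon}{20^4\,d\,N^2}.$$
In the true experiment, $\max_{B(z,\epsilon)}\ell_t\le\epsilon^2\sum_i\|a_{t,i}\|^2$, and $\mathbb E\operatorname{tr}H\le2d$. By Markov's inequality, with probability at least $19/20$ all these maxima are at most $40Nd^2\epsilon^2$. For large $C$ this is smaller than the last display. Finally, $\mathbb E\|z\|^2\le2$, so $\|z\|\le9$ with probability at least $19/20$.

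We have excluded six events, each of probability at most $1/20$. Thus, with probability at least $0.7$, we have $\|z\|\le9$ and no call succeeds. This remains true after averaging over the algorithm's random choices. Some fixed instance with $\|z\|\le9$ therefore has the stated property. ∎
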